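\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathcal G}
\newcommand{\bR}{\mathbf R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}

\title{A dichotomy for matrix compatibility of measures of concordance with comonotone uniqueness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The problem of deciding whether a matrix consists of the pairwise values of a measure of concordance is studied for all measures that equal one only at the comonotonicity copula. No linearity, smoothness, positive semi-definiteness or correlation representation is assumed. If the measure is a monotone function of a rank correlation with normal scale mixture scores, the problem reduces to semi-definite programming. For every other such measure it is shown to be NP-hard, even up to an entrywise error that does not depend on the dimension. As an application, the compatible set of Gini's gamma has no characterization that can be checked in polynomial time, unless $\mathrm P=\mathrm{NP}$. The proof rests on a structure theorem for transforms of copulas that preserve the measure.
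\end{abstract}

\section{Introduction}

Dependence among $d$ continuous random variables is often reported as the matrix of pairwise values of a measure of concordance $\kappa$. The matrices obtained from all $d$-dimensional copulas form the \emph{compatible set} $\mathcal R_d(\kappa)$. A matrix assembled from expert opinions or separate estimates may lie outside this set, and then no model reproduces it. Deciding membership is the \emph{compatibility problem}; see Embrechts, McNeil \& Straumann (2002).

The problem has been treated for particular measures. For Gaussian rank correlation the compatible set is the set $\mathcal P_d$ of all correlation matrices (Hofert \& Koike, 2019). For Spearman's rho this holds exactly when $d\le9$ (Devroye \& Letac, 2015; Wang, Wang \& Wang, 2019; Wang \& Zhang, 2026; see also Phillips, 2026). For Blomqvist's beta and Kendall's tau it is the cut polytope (Hofert \& Koike, 2019; McNeil, Ne\v slehov\'a \& Smith, 2022), whose membership problem is NP-complete (Pitowsky, 1991). Jan\ss en, Neblung \& Stoev (2023) proved NP-completeness for tail dependence matrices.

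Koike \& Hofert (2020) wrote Gini's gamma as a mixture of correlations and so placed its compatible set between the cut polytope and $\mathcal P_d$. They asked for a characterization of this set, and whether correlation representations can be found for further measures. A general measure of concordance, however, is only a continuous monotone functional with certain symmetries. It need not be affine in the copula (see Koike \& Tsunekawa, 2026, for the quadratic ones), and its matrices need not be positive semi-definite. This raises the question of which measures have a tractable compatibility problem at all.

Our first contribution answers this question for all measures with \emph{comonotone uniqueness}, the property singled out by Koike \& Hofert (2020) that $\kappa=1$ only under comonotonicity. Unless $\mathrm P=\mathrm{NP}$, the measures that are tractable to every fixed accuracy are exactly the monotone functions of rank correlations with normal scale mixture scores (Theorem~\ref{thm:main}). A correlation representation is therefore forced by tractability. Gini's gamma falls on the hard side.

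Our second contribution is the tool that replaces a correlation representation. We consider the transforms of independent samples that preserve $\kappa$, and take a minimal idempotent limit of them. Monotonicity and comonotone uniqueness leave two possibilities: the limit either adds up many negligible terms, or selects a single observation (Theorem~\ref{thm:structure}). The first determines $\kappa$. The second lets us decode a solution of an NP-hard problem from any copula that nearly attains a suitable matrix.

Several ideas are borrowed. The contrast between Gaussian and single-coordinate functions comes from hardness of approximation (Khot, Kindler, Mossel \& O'Donnell, 2007; Bri\"et, Regev \& Saket, 2017). Our transforms are analogues of canonical functions in constraint satisfaction (Bodirsky \& Pinsker, 2021), with concentration of measure in place of Ramsey theory as in Giordano \& Pestov (2007). Their tensor expansion parallels the representation theory of bistochastic measures (Neretin, 1996).

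Section~2 states the dichotomy. Section~3 introduces the transforms and Section~4 proves the structure theorem. Section~5 contains the reduction, and Section~6 lists open questions.

\section{Measures of concordance and their compatibility problem}

We center all ranks, so that \emph{uniform} means uniform on $[-1,1]$ and a copula is a law with uniform margins. Bivariate copulas form a compact set under weak convergence. Let $M$, $W$ and $\Pi$ be the laws of $(U,U)$, $(U,-U)$ and an independent pair. For signed measures with equal margins, $N\preceq N'$ means that $N$ is at most $N'$ on every set $(u,1]\times(v,1]$.

\begin{definition}[Measures of concordance; Scarsini, 1984]
A \emph{measure of concordance} is a continuous, $\preceq$-nondecreasing function $\kappa$ of bivariate copulas with $\kappa(M)=1$, $\kappa(V,U)=\kappa(U,V)$ and $\kappa(U,-V)=-\kappa(U,V)$. It has \emph{comonotone uniqueness} if $\kappa(C)=1$ implies $C=M$.
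\end{definition}

A \emph{normal scale mixture} is the law $G$ of $SZ$, where $Z$ is standard normal and $S>0$ is independent of $Z$ with $\E S^2=1$. Its rank correlation is $\rho_G(U,V)=\E[z(U)z(V)]$, where $z(u)=G^{-1}((1+u)/2)$. For a $d\times d$ matrix $\bR$, let $\dist(\bR)$ be its distance from $\mathcal R_d(\kappa)$ in the entrywise maximum norm. Below, $\kappa$ is fixed and $d$ is part of the input.

\begin{theorem}[Dichotomy for compatibility]\label{thm:main}
Let $\kappa$ be a measure of concordance with comonotone uniqueness.
\begin{enumerate}
\item Suppose that $\kappa=\varphi\circ\rho_G$ for a normal scale mixture $G$ and a continuous nondecreasing $\varphi$. Then $\mathcal R_d(\kappa)=\{(\varphi(r_{ij})):(r_{ij})\in\mathcal P_d\}$. For any fixed $0\le\eta<\varepsilon$, the cases $\dist(\bR)\le\eta$ and $\dist(\bR)\ge\varepsilon$ can be distinguished in polynomial time.
\item Otherwise there are $\varepsilon>0$ and a finite set $F\subset[-1,1]$ such that, for matrices with entries in $F$, distinguishing $\bR\in\mathcal R_d(\kappa)$ from $\dist(\bR)\ge\varepsilon$ is NP-hard under many-one reductions.
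\end{enumerate}
\end{theorem}

Rounding $F$ to rationals shows that in Part~2 the problem of Part~1 is NP-hard for some $\eta<\varepsilon$.

\begin{proof}[Proof of Part 1]
Every $\rho_G$-matrix is a correlation matrix, and every correlation matrix is attained by $S$ times a normal vector. Thus $\dist(\bR)\le\eta$ asks for a correlation matrix with entries in given intervals. For fixed $\eta<\varepsilon$, it suffices to take the intervals from a finite table and to solve this semi-definite program to a fixed accuracy. This takes polynomial time (Gr\"otschel, Lov\'asz \& Schrijver, 1988).
\end{proof}

A measure is \emph{of degree one} if it is affine in the copula.

\begin{corollary}[Degree one and Gini's gamma]
For a measure of degree one with comonotone uniqueness, Part~2 applies unless $\kappa=\rho_G$ for a normal scale mixture $G$. It applies to Gini's gamma and to every generalized Gini's gamma with comonotone uniqueness.
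\end{corollary}

\begin{proof}
Evaluating $\kappa=\varphi\circ\rho_G$ at mixtures of $M$ and $W$ gives $\varphi(t)=t$. By Theorem~1 and Proposition~2 of Koike \& Hofert (2020), a measure of degree one has a generating measure that is unique up to scale, and that of $\rho_G$ is the square of an atomless measure. The generating measure of a generalized Gini's gamma is by definition concentrated on the two diagonals.
\end{proof}

From now on $\kappa$ has comonotone uniqueness. Unmarked integrals refer to the uniform law, and $H$ is the space of centered functions in $L^2[-1,1]$. We identify a copula $C$ with the contraction on $H$ given by $\ip{e}{Ce'}=\int e(u)e'(v)\,dC$, and extend this linearly. Then $\Pi=0$ and $M=I$, and weak convergence is weak operator convergence.

We use one consequence of Lusin's theorem without comment. If vectors whose components have fixed laws converge in law, then so do measurable functions of the components. The same holds for integrals against random probability measures with uniform mean.

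\section{Transforms preserving a measure of concordance}

\begin{definition}[Sample transforms]
A \emph{sample transform} is a Borel function $g(\omega,u_1,\dots,u_N)$ of a random \emph{seed} $\omega$ and finitely many \emph{inputs}, such that $g=g(\omega,U_1,\dots,U_N)$ is uniform when the $U_i$ are uniform and $\omega,U_1,\dots,U_N$ are independent. We write $m_\omega$ for the law of $g$ given $\omega$. For independent pairs $(U_i,V_i)\sim C$, the law of $(g(\omega,U),g(\omega,V))$ is denoted by $\Psi_g(C)$.
\end{definition}

\begin{example}[Two transforms]
Gaussian rank correlation is preserved by $g(u)=u$, and asymptotically by the rank of $\sum_{i\le N}z(u_i)$ for normal scores $z$. Kendall's tau is preserved by $g=|\omega|\sign(u_1-u_2)$ with $\omega$ uniform. In the latter case the seed alone determines $|g|$. Once $|u_1|$ and $|u_2|$ are given, only the input of larger modulus is used.
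\end{example}

For any contraction $T$ on $H$, extended by $T1=1$, define
\[
\ip{e}{\Psi_g(T)e'}=\E\ip{e\circ g(\omega,\cdot)}{T^{\otimes N}e'\circ g(\omega,\cdot)}.
\]
The composition $g\circ g'$ feeds $g$ with independent copies of $g'$, so $\Psi_{g\circ g'}=\Psi_g\Psi_{g'}$. Identifying transforms that have the same law as random functions, we obtain a semigroup. Its ultrafilters form a compact right topological semigroup, in which a limit along $pq$ is the iterated limit $\lim_{g\to p}\lim_{g'\to q}$ evaluated at $g\circ g'$.

Let $\mathcal E$ be the set of ultrafilters along which
\[
\delta(g)=\sup_C|\kappa(\Psi_g(C))-\kappa(C)|\longrightarrow0 .
\]
Since $\delta(g\circ g')\le\delta(g)+\delta(g')$, this is a closed subsemigroup, and it contains the identity. Every compact Hausdorff right topological semigroup $\mathcal E$ has an idempotent $p$ such that $p\mathcal Ep$ is a group (Hindman \& Strauss, 2012, Chapters~1 and~2).

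\begin{lemma}[Power series]\label{lem:series}
For $q\in\mathcal E$, the operators $\Psi_g(T)$ converge weakly along $q$, uniformly in the contraction $T$. The limit satisfies
\begin{equation}\label{eq:series}
\ip{e}{\Psi_q(T)e}=\sum_{n\ge0}\tr\bigl(\varrho_n(e)T^{\otimes n}\bigr),
\end{equation}
where $\varrho_n(e)\ge0$ acts on $H^{\otimes n}$ and $\sum_n\tr\varrho_n(e)=\|e\|^2$. Moreover, $\Psi_q$ is weakly continuous and $\Psi_{qq'}=\Psi_q\Psi_{q'}$.
\end{lemma}

\begin{proof}
We allow complex $e$ here, so that quadratic forms determine operators. Let $e_D\in H^{\otimes|D|}$, $D\subseteq\{1,\dots,N\}$, be the Hoeffding components of $e\circ g(\omega,\cdot)$. Then $\Psi_g$ satisfies \eqref{eq:series} with $\varrho^g_n=\sum_{|D|=n}\E[e_D\otimes e_D^*]$. It suffices to show that $\varrho^g=\bigoplus_n\varrho_n^g$ converges in trace norm.

Let $\|e\|=1$ and $\eta>0$, and let $C$ be the Gaussian copula with parameter $r<1$. The limit of $\Psi_g(C)$ has the same $\kappa$-value as $C$. By comonotone uniqueness and compactness, $\lim_q\ip{e}{\Psi_g(C)e}>1-\eta$ when $r$ is close to $1$. The eigenvalues of $C$ are $r,r^2,\dots$, so $\bigoplus_nC^{\otimes n}$ is a compact positive contraction. Hence $\varrho^g$ eventually has trace at most $2\eta$ outside the finite-dimensional span of the eigenvectors with eigenvalue above $1/2$. Thus $\varrho^g$ is Cauchy along $q$.
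\end{proof}

By \eqref{eq:series}, $\Psi_q$ preserves the operator order on positive contractions. Also, for $0\le S\le I$, the map $t\mapsto\Psi_q(S+t(I-S))$ is a power series with positive coefficients, and so is convex.

Fix $p$ as above and put $\Psi=\Psi_p$, so that $\Psi\Psi=\Psi$. Until Section~5, limits are taken along $p$. The symbol $o(1)$ refers to $L^2$, and $\approx$ means that a difference tends to zero in probability (weakly, for measures). Let $m$ be the limit in law of $m_\omega$, and set
\[
T_0=\Psi(0)=\E[m\otimes m],\qquad X_t=tM+(1-t)T_0\quad(0\le t\le1).
\]

The functions fixed by the Markov operator $T_0$ form a space $L^2(\B)$, where $\B=\sigma(b)$ for a Borel function $b$. The level sets of $b$, with their conditional laws, are called \emph{fibers}. Let $P=\E[\,\cdot\mid\B]$, which is also a copula, and let $H_\B=PH$. A contraction is \emph{shared} if it is the identity on $H_\B$. For a copula this means $b(U)=b(V)$ almost surely.

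For $h\in H_\B$, the equality $\ip{h}{\Psi(0)h}=\|h\|^2$ says that
\begin{equation}\label{eq:seed}
h(g)=\textstyle\int h\,dm_\omega+o(1).
\end{equation}
So every $\Psi(T)$ is shared, and $m$ lives on a single fiber. Comonotone uniqueness gives $\Psi(W)=W$, so $b$ is even.

Since $0\le P\le T_0$, we have $\Psi(0)=\Psi(P)=\Psi(T_0)$. Suppose that $(\xi_i,U_i)$ are i.i.d.\ and that two conditionally independent copies of $U_i$ given $\xi_i$ have copula $P$ or $T_0$. Comparing second moments of conditional expectations gives
\begin{equation}\label{eq:law}
\operatorname{law}(g\mid\omega,\xi_1,\dots,\xi_N)\approx m_\omega .
\end{equation}
This applies in particular to conditioning on $\G=\sigma(\omega,b(U_1),\dots,b(U_N))$.

\begin{proposition}[Additive scores]\label{prop:scores}
There is a closed subspace $A\subseteq\ker T_0$ of $H$, whose elements we call \emph{scores}, with the following properties.
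\begin{enumerate}
\item $\Psi(T)$ depends only on the compression of $T$ to $A\oplus H_\B$.
\item Let $J_ie$ be the projection onto $A$ of the random function $u\mapsto\E[e(g)\mid\omega,(b(U_j))_{j\ne i},U_i=u]$. Then
\begin{equation}\label{eq:add}
e(g)=\textstyle\sum_i(J_ie)(U_i)+o(1),\qquad e\in A.
\end{equation}
\item The formula $\ip{e}{L(S)e'}=\lim\E\sum_i\ip{J_ie}{SJ_ie'}$ defines a positive unital linear map on operators on $A$, weakly continuous on bounded sets, with $LL=L$. It is \emph{faithful}: $S\ge0$ and $L(S)=0$ imply $S=0$.
\item Apply $L$ to operators on $H$ by compressing them to $A$. If $T$ is shared, the compression of $\Psi(T)$ to $A$ is $L(T)$. On shared copulas, $\Psi(C)$ and $\kappa(C)$ depend only on $L(C)$.
\item The scores and $b$ generate the Borel $\sigma$-field up to null sets.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $H_1$ be the smallest closed subspace such that every $\varrho_n(e)$ is supported on $H_1^{\otimes n}$. We first note that
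\begin{equation}\label{eq:faith}
0\le S\le S'\le I,\quad S'\ge tI\ \text{for some }t>0,\quad\Psi(S)=\Psi(S')\quad\Longrightarrow\quad(S'-S)H_1=0 .
\end{equation}
Indeed, $S'^{\otimes n}-S^{\otimes n}$ dominates $t^{n-1}(S'-S)$ acting on any one factor.

Convexity gives $\Psi(X_t)\le X_t$, and these two operators have the same image under $\Psi$. By \eqref{eq:faith}, $\ip{e}{\Psi(X_t)e}$ is affine in $t$ for $e\in H_1$. For such $e$, the operator $\varrho_n(e)$ is therefore annihilated by $(I-T_0)\otimes(I-T_0)$ acting on any two factors. For $n\ge1$ it is also annihilated by $T_0^{\otimes n}$, because $\Psi(T_0)=\Psi(0)$. So it is supported on the span of tensors with one factor in $\ker T_0$ and all others in $H_\B$.

Let $P'$ be the projection onto $\ker T_0$. We have just shown that $\Psi(P+P')$ is the identity on $H_1$. Hence $\Psi(P+P')=\Psi\Psi(P+P')=I$, and \eqref{eq:faith} gives $H_1\subseteq\ker T_0\oplus H_\B$. Let $A$ be the closure of $P'H_1$. Then Part~1 holds. Part~2 follows from the support just found, from \eqref{eq:seed}, and from $\varrho_0(e)=\ip{e}{T_0e}=0$.

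For shared $T$, distinct terms of \eqref{eq:add} remain orthogonal after $T^{\otimes N}$ is applied to one of them. So $\Psi(T)$ compresses to $L(T)$. Part~4 and $LL=L$ follow from $\Psi\Psi=\Psi$, and continuity follows from \eqref{eq:series}. If $0\le S\le I$ on $A$ and $L(S)=0$, then $\Psi(I-S)=\Psi\Psi(I-S)=I$, so $S=0$ by \eqref{eq:faith}.

Finally, conditional expectation given $b$ and the scores is a shared copula with $L$-value $I$. Its $\kappa$-value is $1$, so it equals $M$.
\end{proof}

\section{Structure of the idempotent transform}

For a probability measure $\mu$, let $M_\mu$ be the law of $(Y,Y)$ with $Y\sim\mu$. For a random pair $(t,\mu)$ with $t\in[0,1]$ and $\E[\mu\otimes\mu]=T_0$, put
\[
X_{t,\mu}=\E[tM_\mu+(1-t)\mu\otimes\mu].
\]
Let $\psi(t)=\kappa(X_t)$. This function is continuous and nondecreasing, with $\psi(0)=0$ and $\psi(1)=1$.

\begin{theorem}[Normal sums or selection]\label{thm:structure}
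Let $\kappa$ have comonotone uniqueness. Either $\kappa$ has the form in Part~1 of Theorem~\ref{thm:main}, or both of the following hold.
\begin{enumerate}
\item $\Psi\Psi_q(X_t)=X_t$ for all $q\in\mathcal E$ and $t\in[0,1]$.
\item There is $w\ge0$ with $\int w=1$ such that $\kappa(X_{t,\mu})=\psi\bigl(\E[t\int w\,d\mu]\bigr)$ for all $(t,\mu)$ as above.
\end{enumerate}
\end{theorem}

Fix an orthonormal basis $(e_k)$ of $A$, and let $\alpha=(2^{-k}e_k)_k$, an $\ell^2$-valued function.

\subsection{Consequences of monotonicity}

\begin{lemma}[Null directions]\label{lem:null}
Let $\mathcal D$ be the set of all copulas or of all shared copulas. Let $0\preceq N_1\preceq N_2$ satisfy $M-N_1\in\mathcal D$ and $C^*-hN_2\in\mathcal D$ for some $C^*\in\mathcal D$ and $h>0$. If $\kappa$ is constant on all segments in $\mathcal D$ parallel to $N_2$, then $N_1=0$.
\end{lemma}

\begin{proof}
Put $C(s)=(1-\eta)(M-sN_1)+\eta C^*$ for $s\in[0,1]$. If $0\le u\le\eta h$ and $s+u\le 1$, then $C(s+u)\succeq C(s)-(1-\eta)uN_2\in\mathcal D$. So $\kappa(C(s))$ is nondecreasing. Letting $\eta\to0$ gives $\kappa(M-N_1)=1$.
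\end{proof}

\begin{lemma}[Rectangles]\label{lem:rect}
Let $(Y^{ij})_{i,j\in\{1,2\}}$ be uniform variables with a common value of $b$, whose joint law is invariant under swapping rows and under swapping columns. Suppose that $\alpha(Y^{11})+\alpha(Y^{22})=\alpha(Y^{12})+\alpha(Y^{21})$. Put $\Delta=\delta_{Y^{21}}-\delta_{Y^{11}}$ and $\Delta'=\delta_{Y^{12}}-\delta_{Y^{11}}$. If $L(\E[1_E\Delta\otimes\Delta'])=0$ for every event $E$, then almost surely the two rows or the two columns coincide.
\end{lemma}

\begin{proof}
Take $E=\{Y^{11}<Y^{21}\le Y^{12}\}$, $N_1=\frac12\E[1_E\Delta\otimes\Delta]$ and $N_2=\frac12\E[1_E\Delta\otimes\Delta']$. Let $C^*$ be the average of $M$ and the law of $(Y^{21},Y^{12})$. Lemma~\ref{lem:null} for shared copulas shows that $E$ is null. The same argument with $\Delta'\otimes\Delta'$ treats $Y^{11}<Y^{12}\le Y^{21}$.

By symmetry, the smallest entry thus equals a neighbor in its row or column. The other two entries then have equal scores, and coincide by Part~5 of Proposition~\ref{prop:scores}.
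\end{proof}

For an even function $r$ with $|r|\le1$, let $C_r$ be the law of $(U,\epsilon U)$, where $\epsilon=\pm1$ and $\E[\epsilon\mid U]=r(U)$. This is a shared copula. For $B\in\B$, the copula $F_B=C_{1-1_B}$ randomizes the sign on $B$.

\begin{lemma}[Indecomposability]\label{lem:comp}
Let $B\in\B$. Suppose that the two coordinates agree on $B^c$ under $\Psi(F_B)$, and on $B$ under $\Psi(F_{B^c})$. Then $B$ or $B^c$ is null.
\end{lemma}

\begin{proof}
Otherwise, after possibly exchanging $B$ and $B^c$, there are non-null sets $E\subseteq B\cap(0,c)$ and $E'\subseteq B^c\cap(c,1)$. With $\Delta_y=\delta_y-\delta_{-y}$ and independent uniform $Y,Y'$, let
\[
N_1=\E[1_E(Y)1_{E'}(Y')\,\Delta_Y\otimes\Delta_Y],\qquad N_2=\E[1_E(Y)1_{E'}(Y')\,\Delta_Y\otimes\Delta_{Y'}].
\]
Then $0\preceq N_1\preceq N_2$, $N_1\ne0$, and $N_2$ has a bounded density.

Feed $g$ with pairs $(U_i,V_i)$ from a copula $C+hN_2$. Randomizing the signs of those $V_i$ in $B^c$ removes the dependence on $h$. By hypothesis, it asymptotically leaves $g(\omega,V)$ unchanged when this output is in $B$. Likewise, randomizing the signs of those $U_i$ in $B$ removes the dependence on $h$ and leaves an output in $B^c$ unchanged. Since $\Psi(C+hN_2)$ is shared, it does not depend on $h$. This contradicts Lemma~\ref{lem:null} with $C^*=\Pi$.
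\end{proof}

\begin{lemma}[Averaging over fibers]\label{lem:K}
Let $z\in H$ satisfy $Pz^2=1$. Suppose that $Kr=P(z\,\Psi(C_r)z)$, for $\B$-measurable $|r|\le1$, extends to a linear idempotent map on $L^\infty(\B)$. Suppose also that under each $\Psi(C_r)$, coordinates with equal $z$-values coincide. Then $Kr=\int rw$ for some $\B$-measurable $w>0$ with $\int w=1$.
\end{lemma}

\begin{proof}
The map $K$ is a contraction with $K1=1$, hence positive, and it is weak-$*$ continuous. So $\int Kr=\int rw$ for a density $w$, and $\int(Kr)w=\int rw$ by idempotence. Wherever $Kr=1$, the coordinates agree under $\Psi(C_r)$.

For $B=\{w=0\}$ we have $K1_B=0$. Thus $\Psi(F_B)=M$, so $F_B=M$ and $B$ is null.

Let $h=Kh$. Then $K(h-c)^+\ge(h-c)^+$, with equality because the $w$-integrals agree. Differentiating in $c$ gives $K1_B=1_B$ for $B=\{h>c\}$. By Lemma~\ref{lem:comp}, $h$ is constant. Hence $Kr=\int Kr$.
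\end{proof}

\subsection{Small and large inputs}

Write $\|J\|^2=\sum_k4^{-k}\|Je_k\|^2$, and call input $i$ \emph{$\tau$-small} if $\|J_i\|\le\tau$. Define $L^{s}$ like $L$, but sum only over $\tau$-small inputs and then let $\tau\downarrow0$. Put $L^{l}=L-L^{s}$ and $\Gamma=L^{s}(I)$.

\begin{lemma}[Zero--one law]\label{lem:01}
Either $\Gamma=0$ or $\Gamma=I$. In the second case the sums \eqref{eq:add} satisfy the central limit theorem conditionally on $\G$, and the scores are jointly centered normal under almost every $m$.
\end{lemma}

\begin{proof}
\emph{Step 1: $\Gamma$ is a projection.} Let $E_r$ project onto the span of $e_1,\dots,e_r$. As $r,R\to\infty$,
\begin{equation}\label{eq:tight}
\lim_p\E\sum_i\|(I-E_r)J_i\|^2\to0,\qquad\lim_p\E\sum_i\|J_i\|^21_{\{\|J_i\|>2R\}}\to0 .
\end{equation}
The first limit holds by continuity of $L$. For the second, truncate $\alpha$ at norm $R$. The truncated part contributes at most $R$ to $\|J_i\|$, so the expectation is at most $4\int\|\alpha\|^21_{\{\|\alpha\|>R\}}$.

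Since $pp=p$, we may compute $\Gamma$ from composites $g\circ g'$. By \eqref{eq:seed} and \eqref{eq:add}, the operator of input $(i,j)$ is $J'_{ij}J_i$, up to errors with vanishing expected sum of squares. Here $J'_{ij}$ belongs to the $i$th copy of $g'$ and is independent of $J_i$. Moreover,
\[
\|J'_{ij}E_rJ_i\|\le2^r\|J'_{ij}\|\,\|J_i\| .
\]
Fix $\tau'>0$ and let $\tau\downarrow0$. By \eqref{eq:tight}, the pairs $(i,j)$ for which $i$ or $j$ is $\tau$-small are $\tau'$-small, apart from a vanishing contribution. Counting separately the pairs with $i$ small, and those with $i$ large and $j$ small, gives $\Gamma\ge L^{s}(I)+L^{l}(\Gamma)$. So $L^{l}(\Gamma)=0$.

Now $L(\Gamma)=L^{s}(\Gamma)\le\Gamma$ and $L(\Gamma-L(\Gamma))=0$. Faithfulness gives $L(\Gamma)=\Gamma$, that is, $L^{s}(I-\Gamma)=0$. Hence $L(\Gamma(I-\Gamma))=0$, and $\Gamma$ is a projection. Put $A_s=\Gamma A$ and $A_l=(I-\Gamma)A$. We obtain
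\begin{equation}\label{eq:split}
L(S)=L^{s}(\Gamma S\Gamma)+L^{l}((I-\Gamma)S(I-\Gamma)),
\end{equation}
with the first term supported on $A_s$ and the second on $A_l$.

\emph{Step 2: normality.} Given $\G$, the terms of \eqref{eq:add} are independent and centered. Scores in $A_s$ come from small inputs, and scores in $A_l$ from large ones. We have $|(E_rJ_ie)(u)|^2\le\|J_ie\|^2\sum_{k\le r}e_k(u)^2$, and $J_i$ is independent of $U_i$. Together with \eqref{eq:tight}, this gives Lindeberg's condition for the small inputs. By \eqref{eq:law}, under almost every $m$ the scores in $A_s$ are jointly centered normal and independent of those in $A_l$. The latter are centered too.

\emph{Step 3: the two types do not coexist.} Given $m$, draw two independent copies of the $A_s$-scores and two of the $A_l$-scores. By Part~5 of Proposition~\ref{prop:scores}, the four combinations determine variables $Y^{ij}\sim m$. Lemma~\ref{lem:rect} applies by \eqref{eq:split}. So under almost every $m$, one of the two families vanishes.

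Let $B$ be the set on which the $A_s$-scores do not all vanish. Then $m(B)\in\{0,1\}$, so $B\in\B$, and the $A_l$-scores vanish on $B$. The copula $F_B$ is the identity on $A_l$. By \eqref{eq:split}, the coordinates have equal $A_l$-scores under $\Psi(F_B)$, and so agree on $B^c$. Symmetrically, they agree on $B$ under $\Psi(F_{B^c})$. Lemma~\ref{lem:comp} gives $A_s=0$ or $A_l=0$.
\end{proof}

\subsection{The normal case}

\begin{proof}[Proof of Theorem~\ref{thm:structure} when $\Gamma=I$]
Let $\tilde A$ be the closed span of the products $he$ with $h\in L^\infty(\B)$ and $e\in A$. Its elements are jointly centered normal under $m$. By \eqref{eq:seed}, they also satisfy \eqref{eq:add}. Let $\mathcal S$ be the set of contractions on $\tilde A$ that commute with multiplication by $L^\infty(\B)$.

\emph{Step 1: for $S\in\mathcal S$, some shared copula $D_S$ compresses to $L(S)$ on $A$.} Put $a_i=J_i\alpha$ and
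\[
\Sigma=\sum_iP(a_i\otimes a_i)(U_i),\qquad\Sigma_S=\sum_iP(a_i\otimes Sa_i)(U_i).
\]
Since $S$ is a contraction on each fiber, $\Sigma_S$ is an admissible cross-covariance of two $N(0,\Sigma)$ vectors. These matrices are uniformly integrable, because $\tr\Sigma\le\E[\|\alpha(g)\|^2\mid\G]$ up to a vanishing $L^1$ error.

Pass to a limit in law $(Y,\Sigma,\Sigma_S)$ of $(g,\Sigma,\Sigma_S)$. Given $(b(Y),\Sigma,\Sigma_S)$, we have $\alpha(Y)\sim N(0,\Sigma)$. Adjoin a conditionally jointly normal copy $Z'$ with cross-covariance $\Sigma_S$. Then $(b(Y),Z')$ has the law of $(b(Y),\alpha(Y))$, and so determines a uniform variable $Y'$. Take $D_S$ to be the law of $(Y,Y')$.

Set $f(S)=\kappa(D_S)$. By Proposition~\ref{prop:scores} and compactness, $f$ is weakly continuous, and $f(S)=\kappa(C)$ for each shared copula with $L(C)=L(S)$.

\emph{Step 2: each fiber carries one score.} Let $\mathcal I$ be the cone of bounded $\xi$ with $P\xi=0$ and $P(\xi1_{(u,1]})\ge0$ for all $u$. It contains $h\cdot((P1_E)1_{E'}-(P1_{E'})1_E)$ whenever $E$ lies to the left of $E'$ and $0\le h\in L^\infty(\B)$. So a function with nonnegative inner products with $\mathcal I$ is nondecreasing on almost every fiber. In particular, $\mathcal I^\perp=L^2(\B)$. Let $\mathcal K$ be the closure of the projection of $\mathcal I$ onto $\tilde A$.

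Write $\xi\odot\xi'$ for the operator $e\mapsto\xi P(\xi'e)$. For $\xi,\xi'\in\mathcal I$, it is a signed measure $\succeq0$ with a bounded density relative to the copula $P$. If $S=(1-\eta)S'$ with $S'\in\mathcal S$ and $\eta>0$, then
\[
(1-\eta)D_{S'}+\eta P+h\,\xi\odot\xi'
\]
is a shared copula for small $|h|$. Hence, in the open unit ball of $\mathcal S$, the function $f$ is nondecreasing along the compression of $\xi\odot\xi'$.

Suppose that $\pm\xi\in\mathcal K$. After multiplying by a $\B$-measurable function we may assume that $P\xi^2$ is an indicator. Approximate $\xi$ and $-\xi$ by projections of elements of $\mathcal I$, set to zero on fibers where their conditional norm exceeds $2$. By continuity, $f$ is constant along $\xi\odot\xi$. So $f(I-\xi\odot\xi)=f(I)=1$, and comonotone uniqueness gives $L(\xi\odot\xi)=0$. By faithfulness, $P(\xi e)=0$ for all $e\in A$, so $\xi=0$.

Thus $\mathcal K$ contains no line. Its dual cone, which consists of functions nondecreasing on fibers, therefore has dense span in $\tilde A$. On a fiber, the joint law of two such functions is a mixture of centered normal laws, supported on a monotone subset of the plane. Such a subset contains at most one line through the origin. So the two functions are proportional on each fiber.

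Fiber laws are symmetric and nondegenerate, and scores separate their points. Consequently there is $z\in\tilde A$ with $Pz^2=1$, strictly increasing on fibers, such that every element of $\tilde A$ is a $\B$-measurable multiple of $z$. Its law on a fiber is symmetric, so $z$ is odd and almost everywhere nonzero. Hence this law is a normal scale mixture.

\emph{Step 3: reduction to one parameter.} A shared copula $C$ compresses on $\tilde A$ to multiplication by $r_C=P(z\,Cz)$. Therefore $\Psi(C)=\Psi(C_{r_C})$. It follows that $Kr=r_{\Psi(C_r)}$ is idempotent, and it is linear by \eqref{eq:add}. Apply Lemma~\ref{lem:K}, and put $\varphi(t)=\kappa(C_t)$ for constants $t\in[-1,1]$. For every copula $C$, the function $r_{\Psi(C)}$ is fixed by $K$, and so is constant. Hence
\[
\kappa(C)=\varphi(k(C)),\qquad k(C)=\ip{z}{\Psi(C)z}.
\]

\emph{Step 4: there is only one fiber.} Let $\xi'\in\mathcal I$, and let $\xi\in H$ be bounded with $\int\xi1_{(u,1]}\ge0$ for all $u$. For small $|h|$, the copula
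\[
C=(1-\eta)C_t+\eta\Pi+h\,\xi\otimes\xi'
\]
increases with $h$ and acts on $H_\B$ as the scalar $1-\eta$. The operator $\varrho_n(z)$ lives on tensors with one factor in $A$ and the others in $H_\B$. Let $\varsigma_n\ge0$ be its marginal on the $A$-factor, summed over positions, and let $\varsigma^\eta=\sum_n(1-\eta)^{n-1}\varsigma_n$. Then $\tr\varsigma^0=1$, and \eqref{eq:series} gives
\[
k(C)=(1-\eta)\,t\tr\varsigma^\eta+h\ip{\xi}{\varsigma^\eta\xi'}.
\]
If the coefficient of $h$ were negative, monotonicity would make $\varphi$ locally constant, and so constant, on $\{|x|\le(1-\eta)\tr\varsigma^\eta\}$. This is impossible for small $\eta$. Letting $\eta\to0$ and varying $\xi$ shows that $e=\varsigma^0\xi'\in A$ is nondecreasing on all of $[-1,1]$. Such functions span the closed range of $\varsigma^0$.

Take such an $e\ne0$, and let $B=\{e\ne0\}\in\B$. On each fiber in $B$, the law of $e$ is equivalent to Lebesgue measure. Being monotone, $e$ is therefore essentially injective on $B$. Disjoint non-null $\B$-subsets of $B$ would give laws of $e$ that are both equivalent and mutually singular. So $B$ is an atom of $\B$.

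Since $e$ is odd and monotone, $B=\{|u|>c\}$ for some $c$. Two such atoms intersect, so $B$ does not depend on $e$. Thus $\varsigma^0$ is supported on multiples of $z1_B$, and $k(F_{B^c})=1$. By comonotone uniqueness, $B^c$ is null. So $\B$ is trivial, $A$ is spanned by $z$, and $k(C)=\ip{z}{Cz}=\rho_G(C)$, where $G$ is the law of $z$.
\end{proof}

\subsection{The selection case}

We need an elementary relative of the theorem of Friedgut, Kalai \& Naor (2002).

\begin{lemma}[One relevant input]\label{lem:fkn}
Consider a sequence or filter of variables $Y\in[-1,1]$, each determined by a $\sigma$-field $\mathcal F$ and by inputs $U_i$ that are independent given $\mathcal F$. Suppose that the conditional Hoeffding components of $Y$ and $Y^2$ of order at least two tend to zero in total $L^2$ norm. Let $i^*$ maximize $v_i=\operatorname{Var}(\E[Y\mid\mathcal F,U_i]\mid\mathcal F)$. Then $Y=\theta(U_{i^*})+o(1)$ for an $\mathcal F$-measurable function $\theta$.
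\end{lemma}

\begin{proof}
Choose a uniformly random set $D$ of inputs. Let $\Delta$ and $\Delta'$ be the changes in $Y$ when $D$ and $D^c$, respectively, are resampled. The mixed second differences of $Y$ and $Y^2$ tend to zero, so $\Delta\Delta'\to0$.

Up to $o(1)$, the bounded variables $\Delta,\Delta'$ are independent given $(\mathcal F,D)$, with second moments $2\sum_Dv_i$ and $2\sum_{D^c}v_i$. Hence $\sum_{i\ne j}v_iv_j\to0$. This sum dominates $(\sum_iv_i-v_{i^*})^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure} when $\Gamma=0$]
\emph{Step 1: $\Psi(X_t)=X_t$.} Take independent pairs $(U_i^+,U_i^-)\sim T_0$ and independent fair signs $x_i$. Put $Y^x=g(\omega,(U_i^{x_i})_i)$ and
\[
d_i=\E_x[x_i\alpha(Y^x)],\qquad V(g)=\textstyle\sum_id_i\otimes d_i .
\]
By Bessel's inequality, applied to $\alpha$ and to its tails, the operators $V(g)$ are tight and uniformly integrable in the Hilbert--Schmidt norm. By \eqref{eq:add}, $d_i$ may be replaced by $\frac12(a_i(U_i^+)-a_i(U_i^-))$, where $a_i=J_i\alpha$.

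For a composite $g\circ g'$, let $Y_i^x$ be the output of the $i$th copy of $g'$. By \eqref{eq:seed} and \eqref{eq:add}, $a_i(Y^x_i)=c_i+\sum_jx_{ij}d_{ij}+o(1)$, with $c_i,d_{ij}$ not depending on $x$. Consider
\[
V_1=\sum_i\Bigl(\sum_jx_{ij}d_{ij}\Bigr)^{\otimes2},\qquad V_2=\sum_{i,j}d_{ij}^{\otimes2}=\E_xV_1 .
\]
The pairs $(Y_i^x,Y_i^{-x})$ are independent with limit law $\Psi(T_0)=T_0$. So $V_1$ has the limit law of $V(g)$. Also $V_2\approx V(g\circ g')$, which has the same limit law because $pp=p$. An integrable variable that has the same law as one of its conditional expectations equals it. Applying this coordinatewise to the joint limit gives $V_1\approx V_2$.

In each copy of $g'$ choose a uniformly random set $D_i$ of inputs. Split $\sum_jx_{ij}d_{ij}=\beta_i+\beta_i'$ according to whether $j\in D_i$. Multiplying $(x_{ij})_{j\in D_i}$ by a further fair sign $\epsilon_i$, or by $-\epsilon_i$, preserves the law of $x$. Both resulting versions of $V_1$ are $\approx V_2$. Subtracting them gives
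\[
\textstyle\sum_i\epsilon_i(\beta_i\otimes\beta_i'+\beta_i'\otimes\beta_i)\approx0 .
\]
The Khintchine and Paley--Zygmund inequalities yield $\sum_i\|\beta_i\|^2\|\beta_i'\|^2\approx0$. Since $\Gamma=0$, the $\tau$-small $i$ contribute negligibly to $\E\sum_i(\|\beta_i\|^2+\|\beta_i'\|^2)$ as $\tau\downarrow0$. The expected number of other $i$ is at most $\tau^{-2}$. Uniform integrability now gives
\begin{equation}\label{eq:orth}
\textstyle\E\sum_i\|\beta_i\|\,\|\beta_i'\|\to0 .
\end{equation}

Let $(Y^{11},Y^{21},Y^{12},Y^{22})$ be the limit in law of the outputs of $g'$ at $x$, at $x$ flipped on $D$, at $x$ flipped on $D^c$, and at $-x$. This array has the symmetry and additivity required in Lemma~\ref{lem:rect}. The increments of $a_i$ along its two sides are, in the limit, $-2\beta_i$ and $-2\beta_i'$, and $J_i$ is independent of the $i$th copy of $g'$. So \eqref{eq:orth} gives $L(\E[1_E\Delta\otimes\Delta'])=0$. By that lemma, for every $e\in H$,
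\[
0=\E\bigl(e(Y^{11})-e(Y^{21})-e(Y^{12})+e(Y^{22})\bigr)^2=8\ip{e}{(X_{1/2}-\Psi(X_{1/2}))e}.
\]
Convexity extends this to all $t$.

\emph{Step 2: Part 1.} Let $\Phi=\Psi\Psi_q\Psi$, and let $\Phi'$ correspond to the inverse of $pqp$ in $p\mathcal Ep$. We have $\Phi(T_0)=\Psi\Phi(T_0)\ge\Psi(0)=T_0$, and likewise for $\Phi'$. Then $T_0=\Phi\Phi'(T_0)\ge\Phi(T_0)$, so $\Phi$ fixes $T_0$, and so does $\Phi'$. By convexity, $\Phi(X_t)\le X_t$ and $\Phi'(X_t)\le X_t$. Therefore
\[
X_t=\Phi\Phi'(X_t)\le\Phi(X_t)\le X_t .
\]

\emph{Step 3: Part 2.} By Proposition~\ref{prop:scores}, $\Psi(P+t(I-P))=\Psi(X_t)$, which is affine in $t$. So for every $e$, the Hoeffding components of $e(g)$ given $\G$ of order at least two vanish in the limit. Lemma~\ref{lem:fkn} gives $g=\theta(U_{i^*})+o(1)$ with $\G$-measurable $\theta$ and $i^*$. Since $\Psi(W)=W$ and $b$ is even, $\theta(-U_{i^*})\approx-\theta(U_{i^*})$.

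Hence $\Psi(C_r)=C_{r'}$ for an even function $r'$. By \eqref{eq:seed}, for $h\in L^\infty(\B)$,
\begin{equation}\label{eq:K}
\textstyle\int hr'=\lim\E[h(g)\,r(U_{i^*})]=\lim\E[h(g)\,(Pr)(U_{i^*})].
\end{equation}
So $Kr=Pr'$ is linear and depends only on $Pr$. It is idempotent because $\Psi$ is. Lemma~\ref{lem:K} with $z=\sign$ gives $Kr=\int rw$.

Generate input pairs from $X_{t,\mu}$ as follows. Draw $(t_i,\mu_i)$, and mark $i$ with probability $t_i$. Use one draw from $\mu_i$ for both coordinates if $i$ is marked, and two independent draws otherwise. By \eqref{eq:law}, the conditional law of the output pair is $\approx M_{m_\omega}$ if $i^*$ is marked, and $\approx m_\omega\otimes m_\omega$ otherwise. Given $\G$, the index $i^*$ is marked with probability $\bar t(U_{i^*})$, where $\bar t(U)=\E[t\mid b(U)]$ for $U\sim\mu$.

Thus $\Psi(X_{t,\mu})$ depends only on $\bar t$. It has the form $X_{t',\mu'}$, where by \eqref{eq:K} the function $\overline{t'}=K\bar t$ is the constant $c=\int\bar tw=\E[t\int w\,d\mu]$. Applying $\Psi$ again gives $\Psi(X_{t,\mu})=\Psi(X_c)$, and so $\kappa(X_{t,\mu})=\psi(c)$.
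\end{proof}

\section{Hardness of the compatibility problem}

The reduction must specify every matrix entry without knowing a solution. This is arranged by secret sharing, a standard device in zero-knowledge proofs (Dwork, Feige, Kilian, Naor \& Safra, 1992; Ishai, Sahai \& Wagner, 2003; see Broadbent \& Grilo, 2022, for its use in a marginal problem). We include a proof of the version we need.

\begin{lemma}[A hard problem for random signs]\label{lem:source}
For each $s\in(0,1)$ there is $\eta>0$ for which the following problem is NP-hard. The input is a symmetric matrix $Q=(q_{vv'})$ with unit diagonal and entries in a fixed finite subset of $\mathbb Q\cap[-1,1]$, together with \emph{edges} $(v,v',c)$, $c=\pm1$, each satisfying $t:=(1+cq_{vv'})/2\ge s$. The cases to be distinguished are:
\begin{itemize}
\item[Yes:] $Q=\E[\sigma\sigma^\top]$ for some random sign vector $\sigma$.
\item[No:] every random sign vector has an edge with $\mathbb P(\sigma_{v'}=c\sigma_v)<t-\eta$.
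\end{itemize}
\end{lemma}

\begin{proof}
Consider formulas whose clauses have three distinct variables. By the PCP theorem (Arora, Lund, Motwani, Sudan \& Szegedy, 1998), it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses.

Write each variable as a sum of $31$ bits over $\mathbb F_2$, called shares. A clause becomes an equation $y_1+\dots+y_\ell=0$, where $\ell=32^3$ and each $y_j$ depends on at most three shares. For each clause take an $\ell\times\ell$ grid with a bit on every link. Impose the \emph{constraints} that the bits at node $(j,j)$ sum to $y_j$ and that those at any other node sum to $0$. They can all be met exactly when the clause holds. Each involves at most four links and three shares.

Given a satisfying assignment, choose the shares and then the link bits uniformly among the valid choices. Remove any eight links. In each grid, the untouched rows lie in one component. The removed bits are uniform subject to the parity equations of the other components, and these involve at most eight of the $y_j$. So the joint law of the bits in any two constraints is governed by at most $24+6=30$ shares, which are independent and fair. It does not depend on the assignment. For any formula, it can be computed from an assignment satisfying just the two clauses concerned.

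Introduce a constant sign, a sign for each bit, and a sign indicating each satisfying configuration of each constraint. Their second moments form an efficiently computable matrix $Q^0$ with bounded denominators. It is attained if the formula is satisfiable.

Conversely, suppose that random signs attain $Q^0$ within $\eta_0$, and multiply them all by the constant sign. For each constraint, outside an event of probability $O(\eta_0)$, exactly one configuration is indicated and it agrees with the bits. Indeed, this follows from the pairwise laws alone. Each clause then holds with probability $1-O(\ell^2\eta_0)$. For a small absolute constant $\eta_0$, this excludes formulas of the second kind.

Finally fix an integer $k\ge1/(1-s)$ and let $\iota$ be uniform on $\{1,\dots,k\}$. For each pair $i,j$ and each $c=\pm1$, form a chain from $\sigma_i$ to $c\sigma_j$ whose $l$th member is $c\sigma_j$ if $\iota\le l$ and $\sigma_i$ otherwise. Add the inner members as new signs. The resulting second moment matrix $Q$ is a linear function of $Q^0$. Take the steps of the chains as edges, the last with sign $c$ and the others with sign $+1$. They have $t=1-(1-cq^0_{ij})/(2k)\ge s$. If all edges hold with probability at least $t-\eta$, a union bound along both chains gives $|\E\sigma_i\sigma_j-q^0_{ij}|\le2k\eta$. Take $\eta=\eta_0/(2k)$.
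\end{proof}

\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
Both conclusions of Theorem~\ref{thm:structure} hold. Apply Lemma~\ref{lem:source} with $s=\min\{t:\psi(t)=1/2\}$.

\emph{The reduction.} Fix $n$. For each index $v$ of $Q$ and each bijection $\pi:\{1,\dots,n\}\times\{\pm1\}\to\{1,\dots,2n\}$, put
\[
Z_{v,\pi}=-1+\frac{\pi(\iota,\sigma_v)-R}{n}.
\]
Here $\iota$ is uniform on $\{1,\dots,n\}$, $R$ is uniform on $(0,1)$, and $(\sigma_v,\sigma_{v'})$ are fair signs with correlation $q_{vv'}$, these three objects being independent. This defines a copula for each pair of variables. Let $\bR_n(Q)$ be the matrix of their $\kappa$-values.

For fixed $n$, its entries lie in a finite set, and it is computed in polynomial time by table lookup. In the Yes case it is compatible, since $\sigma$ may be multiplied by an independent fair sign. We claim that for some $n$, every No instance has $\dist(\bR_n(Q))\ge1/n$.

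Suppose not. For each $n$, choose a No instance and uniform variables $\tilde Z_{v,\pi}(\omega^*)$ whose $\kappa$-matrix is within $1/n$ of $\bR_n(Q)$. All limits below are as $n\to\infty$, along arbitrary sequences of indices. By comonotone uniqueness and compactness,
\begin{equation}\label{eq:mod}
\E|\tilde Z_{v,\pi}-\tilde Z_{v,\pi'}|\le\varpi\bigl(\E|Z_{v,\pi}-Z_{v,\pi'}|+1/n\bigr)
\end{equation}
for a nondecreasing $\varpi$ with $\varpi(0+)=0$ that depends only on $\kappa$.

\emph{Step 1: concentration.} Let $(y_{i,+},y_{i,-},y'_{i,+},y'_{i,-})$, $i\le n$, be i.i.d.\ with uniform margins and independent of $\omega^*$. Let $\pi,\pi'$ be the ranks of $y,y'$, with ties broken in a fixed order. Let $D$ be the law of $(\tilde Z_{v,\pi},\tilde Z_{v',\pi'})$. We show that, uniformly over these choices,
\begin{equation}\label{eq:conc}
\kappa(D)-\kappa\Bigl(\sum_{a,a'=\pm1}\frac{1+aa'q_{vv'}}{4}\operatorname{law}(y_{1,a},y'_{1,a'})\Bigr)\to0 .
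\end{equation}
Rescaled ranks approximate the values uniformly. By the law of large numbers, the copula of $(Z_{v,\pi},Z_{v',\pi'})$ given $(\pi,\pi')$ therefore approaches the mixture in \eqref{eq:conc}. So \eqref{eq:conc} holds in probability for the conditional copula $D(\pi,\pi')$ in place of $D$.

Altering $\gamma n$ of the quadruples changes $Z_{v,\pi}$ and $Z_{v',\pi'}$ by $O(\gamma)$ in $L^1$. By \eqref{eq:mod}, it changes the integral of a $1$-Lipschitz function against $D(\pi,\pi')$ by at most $2\varpi(O(\gamma)+1/n)$. In a product space, the Hamming $\gamma n$-neighborhood of a set of probability at least $1/2$ has probability tending to one, uniformly (Ledoux, 2001). Hence each such integral concentrates at its median. Thus $D(\pi,\pi')\approx D$, which proves \eqref{eq:conc}.

\emph{Step 2: each index yields a transform.} Choose $g_n$ with $\Psi_{g_n}\to\Psi$ uniformly. Take independent seeds $\omega_1,\dots,\omega_n$, and let $y_{i,a}=g_n(\omega_i,u_{i,a})$ for disjoint blocks $u_{i,a}$ of inputs. Define $G_v=\tilde Z_{v,\pi}(\omega^*)$, where $\pi$ ranks $y$. This is a sample transform with seed $(\omega^*,\omega_1,\dots,\omega_n)$. By \eqref{eq:conc} with $v'=v$, we have $\delta(G_v)\to0$. Every ultrafilter limit of the $G_v$ thus lies in $\mathcal E$, and Theorem~\ref{thm:structure} gives
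\begin{equation}\label{eq:fix}
\Psi_{g_n}\Psi_{G_v}(X_\lambda)\to X_\lambda,\qquad\lambda\in[0,1].
\end{equation}

Given the seeds, the $y_{i,a}$ are independent with laws $m_{\omega_i}$. By \emph{$\lambda$-resampling} we mean keeping each $y_{i,a}$ with probability $\lambda$ and otherwise redrawing it from $m_{\omega_i}$. Let $D_v(\lambda)$ be the copula of $G_v$ before and after $\lambda$-resampling.

Input pairs from $X_\lambda$ arise by drawing an independent copy of $m$ for each input and resampling under it. Since $\Psi_{g_n}(X_\lambda)\to X_\lambda$, all functions of $g_n$ are asymptotically additive given the seed and these copies. By \eqref{eq:law}, such inputs give the pair $(y_{i,a},y'_{i,a})$ a conditional law
\[
\approx\lambda M_{m_{\omega_i}}+(1-\lambda)m_{\omega_i}\otimes m_{\omega_i}.
\]
Couple them with $\lambda$-resampled pairs at vanishing expected distance. The rescaled ranks are then close on average, and \eqref{eq:mod} gives $D_v(\lambda)-\Psi_{G_v}(X_\lambda)\to0$. So by \eqref{eq:fix},
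\begin{equation}\label{eq:fix2}
\Psi_{g_n}(D_v(\lambda))\to X_\lambda .
\end{equation}

\emph{Step 3: decoding.} Put $Y_v=g_n\circ G_v$, using the same seeds for all $v$. Let $\omega$ be the outer seed and $\mathcal F$ the $\sigma$-field of all seeds. Given $\mathcal F$, the variable $Y_v$ is a function of independent inputs $y_{k,i,a}$, where $k$ numbers the copies of $G_v$.

By \eqref{eq:fix2}, its copula under $\lambda$-resampling is asymptotically affine in $\lambda$. So Lemma~\ref{lem:fkn} selects an $\mathcal F$-measurable input $(k,i,a)$ on which $Y_v$ asymptotically depends. Define $\hat\sigma_v=a$. The case $\lambda=0$ of \eqref{eq:fix2} shows, as in \eqref{eq:law}, that the law of $Y_v$ given $\mathcal F$ is $\approx m_\omega$.

Regard $(\hat\sigma_v)_v$ as a random sign vector under the probability $d\hat{\mathbb P}=(\int w\,dm_\omega)\,d\mathbb P$. Since we have a No instance, there is an edge $(v,v',c)$ for which the event $E=\{\hat\sigma_{v'}=c\hat\sigma_v\}$ satisfies $\hat{\mathbb P}(E)<t-\eta$. Pass to a subsequence on which $t$ is constant and $(1_E,m_\omega)$ converges in law to some $(\chi,\mu)$. Then
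\[
\E[\mu\otimes\mu]=T_0,\qquad\E\bigl[\chi\textstyle\int w\,d\mu\bigr]\le t-\eta .
\]

\emph{Step 4: contradiction.} Let $\lambda=s/t\le1$. Obtain input $(k,i,ca)$ of $Y_{v'}$ from input $(k,i,a)$ of $Y_v$ by $\lambda$-resampling. The mixture in \eqref{eq:conc} then tends to $tX_\lambda+(1-t)T_0=X_s$. Since $\delta(g_n)\to0$, any limit $C$ of the copula of $(Y_v,Y_{v'})$ has $\kappa(C)=\psi(s)=1/2$.

On the other hand, the two selected inputs can be coupled to each other only on $E$. Even then, they are independent draws with probability $1-\lambda$. The upper Fr\'echet--Hoeffding bound, applied conditionally on $\mathcal F$, gives $C\preceq X_{\lambda\chi,\mu}$. By Theorem~\ref{thm:structure} and the choice of $s$,
\[
\kappa(C)\le\psi\bigl(\lambda\E[\chi\textstyle\int w\,d\mu]\bigr)\le\psi(s-\lambda\eta)<1/2 .
\]
This contradiction proves the claim.
\end{proof}

The copulas in the reduction are supported on diagonals of equal grid cells, with rational weights. Gini's gamma is rational at such copulas, so its exact compatibility problem is NP-hard for rational matrices.

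\section{Conclusion}

For measures of concordance with comonotone uniqueness, compatibility is either a semi-definite program or NP-hard up to a fixed entrywise error. The first case consists of monotone functions of rank correlations with normal scale mixture scores. Unless $\mathrm P=\mathrm{NP}$, a characterization of the compatible set of Gini's gamma, as sought by Koike \& Hofert (2020), therefore cannot be checkable in polynomial time. Within this class, no nonlinear redesign of the measure yields a tractable problem outside the first case.

Two questions remain. Comonotone uniqueness enters both the structure theorem and the concentration step, so measures such as generalized Blomqvist's beta are not covered, and we do not know whether the assumption can be removed. Also, the proof uses compactness and gives no value for $\varepsilon$. It would be useful to know the best accuracy achievable in polynomial time for Gini's gamma.

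\section*{References}
\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Arora, S., Lund, C., Motwani, R., Sudan, M. \& Szegedy, M. (1998). Proof verification and the hardness of approximation problems. \emph{J. ACM}, 45, 501--555.

Bodirsky, M. \& Pinsker, M. (2021). Canonical functions: a proof via topological dynamics. \emph{Contrib. Discrete Math.}, 16.

Bri\"et, J., Regev, O. \& Saket, R. (2017). Tight hardness of the non-commutative Grothendieck problem. \emph{Theory Comput.}, 13.

Broadbent, A. \& Grilo, A. B. (2022). QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. \emph{SIAM J. Comput.}, 51.

Devroye, L. \& Letac, G. (2015). Copulas with prescribed correlation matrix. \emph{S\'eminaire de Probabilit\'es XLVII}, 585--601.

Dwork, C., Feige, U., Kilian, J., Naor, M. \& Safra, S. (1992). Low communication 2-prover zero-knowledge proofs for NP. \emph{CRYPTO '92}.

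Embrechts, P., McNeil, A. J. \& Straumann, D. (2002). Correlation and dependence in risk management: properties and pitfalls. In \emph{Risk Management: Value at Risk and Beyond}, 176--223.

Friedgut, E., Kalai, G. \& Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 29, 427--437.

Giordano, T. \& Pestov, V. (2007). Some extremely amenable groups related to operator algebras and ergodic theory. \emph{J. Inst. Math. Jussieu}, 6, 279--315.

Gr\"otschel, M., Lov\'asz, L. \& Schrijver, A. (1988). \emph{Geometric Algorithms and Combinatorial Optimization}. Springer.

Hindman, N. \& Strauss, D. (2012). \emph{Algebra in the Stone--\v Cech Compactification}, 2nd ed. De Gruyter.

Hofert, M. \& Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. \emph{ASTIN Bull.}, 49, 885--918.

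Ishai, Y., Sahai, A. \& Wagner, D. (2003). Private circuits: securing hardware against probing attacks. \emph{CRYPTO 2003}.

Jan\ss en, A., Neblung, S. \& Stoev, S. (2023). Tail-dependence, exceedance sets, and metric embeddings. \emph{Extremes}, 26.

Khot, S., Kindler, G., Mossel, E. \& O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM J. Comput.}, 37, 319--357.

Koike, T. \& Hofert, M. (2020). Matrix compatibility and correlation mixture representation of generalized Gini's gamma. arXiv:2011.09053.

Koike, T. \& Tsunekawa, H. (2026). A characterization of measures of concordance of degree two. arXiv:2608.17669.

Ledoux, M. (2001). \emph{The Concentration of Measure Phenomenon}. American Mathematical Society.

McNeil, A. J., Ne\v slehov\'a, J. G. \& Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. \emph{J. Multivariate Anal.}, 191, 105033.

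Neretin, Yu. A. (1996). \emph{Categories of Symmetries and Infinite-Dimensional Groups}. Oxford University Press.

Phillips, C. (2026). Two short proofs of incompatibility for correlation matrices. arXiv:2609.14610.

Pitowsky, I. (1991). Correlation polytopes: their geometry and complexity. \emph{Math. Program.}, 50, 395--414.

Scarsini, M. (1984). On measures of concordance. \emph{Stochastica}, 8, 201--218.

Wang, B., Wang, R. \& Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. \emph{Statist. Probab. Lett.}, 151, 67--72.

Wang, R. \& Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.

\end{document}
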